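# The Price of a Fake User: Minimax-Optimal Learning to Rank under Unknown Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking system shows $d$ of $K$ items to each of $T$ users and learns from their responses, some of which are fraudulent. Recent work on cascading bandits pays $O(KC)$ regret for a corruption level $C$. It asks whether $O(C)$ is possible and what the matching lower bound is. We study these questions for all models in which items respond independently and the examined responses are observed, against an adversary that commits to each round's corruption before the list is drawn. For a bounded number of response types, the minimax regret over this family is

$$\widetilde\Theta\Big(\min\big\{T,\ \sqrt{KT}+\min\{d,\sqrt K\}\,C\big\}\Big).$$

One algorithm attains this rate without knowing $C$, for every browsing rule and every bounded reward. It also has polylogarithmic gap-dependent regret with the same corruption term. The lower bound already holds for a cascade in which users may abandon the page, so the $O(C)$ benchmark fails there.

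## 1 Introduction

Online learning to rank improves the lists shown by a search engine or a shop using only the reactions of its users. The standard abstraction is the cascade model [14, 8], in which a user reads from the top and stops at the first attractive item. Its relatives let users leave early, click several times or move between pages. Many of them share one feature: items respond independently, and the responses so far determine what is examined next.

Fraud makes these responses unreliable. In multi-armed bandits, a corruption level $C$ adds $O(C)$ regret and no more [26]. Much less is known for ranking. Ghaffari et al. [10] state a bound of $O(KC+K\log T/\Delta)$ for cascades. They leave two problems open: reducing $KC$ toward $C$, and proving matching lower bounds.

A fake user can distort many items at once, and rarely examined items are the easiest to distort. Protecting each item separately can cost a factor $K$. Testing a whole model at once wastes samples, because there are exponentially many models to test.

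**Contributions.** We address the following question: *how much regret must one fake user cause, and can a learner pay only that much while remaining optimal on clean data?*

**Algorithm design.** Our algorithm, Replay with Penalized Optimism (RePO), has three parts (Section 3).

1. It checks models with bounded sequential tests on subsets of items. A test on $s$ items pays a statistical price proportional to $s$.
2. It replays past lists on a dyadic schedule and discards their older data. A batch of $n$ rounds then affects at most $n$ later choices.
3. It gives each new list a random, heavy-tailed number of plays, so it never has to estimate how many are needed.

**Theoretical guarantees.** With $X$ response types, Theorem 1 bounds the regret of RePO by

$$\widetilde O\Big(\min\{\sqrt{KXT},\,KX/\Delta\}+\min\{d,\sqrt K\}\,C\Big).$$

There is no monotonicity or smoothness assumption and no burn-in term. The session length enters only through logarithms. Theorem 2 matches the gap-free bound for all $K,d,T,C$ in the cascade with abandonment. When $d\le\sqrt K$, it also shows that the coefficient $d$ is necessary in the plain cascade, if the adversary may perturb every round slightly.

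These guarantees are statistical. RePO runs in polynomial time for the plain cascade with $d\le\sqrt K$, but we do not claim this in general.

### 1.1 Related Work

| Algorithm | Model | Regret without corruption | Corruption term |
|---|---|---|---|
| CascadeUCB-V [20] | cascade | $\sqrt{KT}$ | no guarantee |
| CascadeRAC [23] | cascade | $dK/\Delta$ | $dK^2C/\Delta$ |
| M²UCB-V [10] | cascade | $K/\Delta$ | $KC$ |
| CascadeCBARBAR [10, 24] | cascade | $d^2K/\Delta$ | $dC$ |
| **RePO (Theorem 1)** | any independent-item model, $X=O(1)$ | $\min\{\sqrt{KT},K/\Delta\}$ | $\min\{d,\sqrt K\}\,C$ |
| **Lower bound (Theorem 2)** | cascade with abandonment | $\sqrt{KT}$ | $\min\{d,\sqrt K\}\,C$ |

*Table 1. Bounds as stated in the cited papers, without logarithms. Our $\Delta$ is a gap between lists, whereas CascadeRAC and M²UCB-V use gaps between items. Section 2.2 compares the corruption conventions.*

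**Cascading bandits.** The model is due to Kveton et al. [14] and Combes et al. [8]. Vial et al. [20] showed that its clean minimax regret is $\widetilde\Theta(\sqrt{KT})$. Abandonment appears in [1, 6], and general triggering under smoothness conditions in [21]. Golrezaei et al. [11] introduced fake users to ranking, and [23, 10] study corrupted cascades.

**Bandits with adversarial corruption.** The corruption model comes from [18, 12]. The closest precedent for our rate is the bound $\widetilde O(p\sqrt T+\sqrt p\,C)$ of Liu et al. [16] for linear bandits of dimension $p$ with known $C$. The matching lower bound comes from misspecified linear bandits [15]. Like ours, it hides a good action that overlaps little with typical actions. Wei et al. [22] adapt to unknown $C$ by model selection. Ye et al. [25] bound the effect of corruption on model-based learning through an eluder dimension.

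Several of our tools have well-known ancestors:

- clipped likelihood-ratio tests [13];
- reward-biased model choice [19];
- dyadic rebuilding [3];
- randomized replay [7] and universal run lengths [17];
- stopping-time bounds for martingales [5];
- counting arguments for nearly disjoint sets [9].

## 2 Problem Setting

### 2.1 Independent-Item Click Models

There are $K\ge2$ items and a set $\mathcal X$ of $X\ge2$ outcomes. A *model* $M=(P_1,\dots,P_K)$ assigns a distribution on $\mathcal X$ to each item. Probing item $k$ returns a fresh independent draw from $P_k$.

A *plan* $\pi$ maps the transcript $((k_1,x_1),\dots,(k_r,x_r))$ seen so far either to the next item to probe or to "stop". It makes at most $H$ probes. All items that it can ever probe lie in a set of size at most $d\le K$. Each plan has a known reward in $[0,1]$, which is an arbitrary function of the final transcript. We write $M^\pi$ for the law of that transcript and $V_M(\pi)$ for the expected reward.

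The learner is given a finite set $\Pi$ of plans and a horizon $T\ge2$. The true model $M^*$ is unknown. Let $\operatorname{gap}(\pi)=\max_{\pi'}V_{M^*}(\pi')-V_{M^*}(\pi)$, and let $\Delta$ be the smallest positive gap. The regret $\mathrm{Reg}(T)$ is the expected sum of the gaps of the $T$ plans played.

The framework includes the following models.

- **Cascade.** A plan is an ordered list of $d$ distinct items, and the outcomes are *skip* and *buy*. Items are probed in order until the first *buy*, which earns reward 1.
- **Cascade with abandonment.** A third outcome, *leave*, ends the session with reward 0.
- **Independent triggered arms.** An example is influence maximization with edge-level feedback. Items are edges, and the reward is the fraction of nodes reached.
- **Fully observed causal bandits and factored MDPs with known structure.** Items are the rows of the conditional probability tables.

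### 2.2 Adversarial Corruption Model

Round $t$ proceeds as follows.

1. The adversary knows $M^*$ and the entire past, including the learner's earlier random choices. It commits to a transcript law $O_t^\pi$ for every $\pi\in\Pi$.
2. The learner draws a plan $\pi$ using fresh randomness.
3. The learner observes a transcript drawn from $O_t^\pi$.

The cost of the round is $c_t=\max_\pi \mathrm{TV}(O_t^\pi,(M^*)^\pi)$. We assume $\mathbb E\sum_tc_t\le C$, where $C$ is unknown to the learner.

A *fake user* is a round in which $O_t$ is arbitrary. It costs at most 1, and its behavior may depend on the list shown. The model also covers misspecification: users who are always within total variation $\varepsilon$ of $M^*$ give $C=\varepsilon T$.

Charging the adversary before the action is drawn follows [18, 12, 22]. The protocols displayed in [23, 10] instead let it decide whether to pay after seeing the list. We do not treat that stronger adversary. Against it, a term of order $KC$ is unavoidable even for $d=1$ [4], so the $O(C)$ question does not arise there.

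## 3 The RePO Algorithm

Let $\ell=\lceil\log_2(KXHT)\rceil$ and $\Lambda=\{2^{-1},\dots,2^{-\ell}\}$. Let $\mathcal P$ be the set of distributions on $\mathcal X$ whose entries are positive multiples of $1/(XHT)$. A *grid model* is an element of $\mathcal P^K$. We use the following constants, which are not optimized:

$$B=144X\ell,\quad B'=57600B\ell^3,\quad L_0=\min\{2d,\,4\ell\sqrt K\},\quad L=3840\ell^2L_0 .$$

**Sparse sequential tests.** For $P,Q\in\mathcal P$ and $\lambda\in\Lambda$, define

$$\phi(x)=\frac{Q(x)-P(x)}{\lambda Q(x)+|Q(x)-P(x)|},\qquad h_\lambda(P,Q)=\mathbb E_Q\phi-\mathbb E_P\phi=\sum_x\frac{(Q(x)-P(x))^2}{\lambda Q(x)+|Q(x)-P(x)|}.$$

A *test* consists of a scale $\lambda\in\Lambda$, a nonempty set $U\subseteq[K]$, and pairs $(P_k,Q_k)\in\mathcal P^2$ for $k\in U$. It *accuses* every model that equals $(P_k)_{k\in U}$ on $U$.

Let $\phi_k$ and $h_k$ be the quantities above for the pair $(P_k,Q_k)$, and set $h_k=0$ outside $U$. Along a transcript, define

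$$A_r=\min\Big\{\lambda,\sum_{s\le r}h_{k_s}\Big\},\qquad S_r=\sum_{s\le r:\ h_{k_s}>0}\frac{A_s-A_{s-1}}{h_{k_s}}\Big(\phi_{k_s}(x_s)-\frac{\mathbb E_{P_{k_s}}\phi_{k_s}+\mathbb E_{Q_{k_s}}\phi_{k_s}}2\Big).$$

The test's statistic $f$ is the value of $S_r$ at the first $r$ with $|S_r|\ge2$, or its final value if there is no such $r$. Positive values are evidence against the accused models.

**Dyadic replay.** The algorithm works in steps $i=1,2,\dots$. Step $i$ chooses a plan $\pi_i$ and a weight $u_i$, and then plays a batch of rounds.

Let $2^v$ be the largest power of two dividing $i$. Batch $i$ replays the steps in $I_i=\{i-2^v+1,\dots,i\}$.

The *active* batches $\mathcal B_i$ at step $i$ are the positive integers obtained from $i-1$ by clearing zero or more of its lowest nonzero binary digits. The schedule has three properties:

- The sets $I_b$ with $b\in\mathcal B_i$ partition $\{1,\dots,i-1\}$.
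- Batch $b$ is active for at most $|I_b|$ steps.
- Each step lies in at most $\ell$ of the sets $I_1,\dots,I_T$.

**Penalized optimism.** For $j\in I_b$, let $\widehat f_{b,j}$ be $1/u_j$ times the sum of $f$ over the rounds of batch $b$ that replayed step $j$. The *suspicion* of a grid model is

$$\xi_i(M)=\max\Big(\widehat f_{b,j}-\frac{B|U|}{\lambda u_j}\Big)_+ ,$$

where the maximum is over $b\in\mathcal B_i$, $j\in I_b$ and all tests accusing $M$. We set $\xi_1=0$.

> **Algorithm 1: RePO.** For $i=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Choose $(M_i,\pi_i)\in\mathcal P^K\times\Pi$ to maximize $V_M(\pi)-L\,\xi_i(M)$.
> 2. Independently draw $u_i\in\{1,\dots,B'KT^2\}$, with $\Pr(u_i\ge y)=1/y$ for every $y$ in this range.
> 3. Play $n_i=\sum_{j\in I_i}u_j$ rounds. In each, draw a fresh $j\in I_i$ with probability $u_j/n_i$ and play $\pi_j$.

## 4 Theoretical Analysis

**Theorem 1.** *For every independent-item click model and every adversary, RePO satisfies*

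$$\mathrm{Reg}(T)=O\Big(\min\Big\{\ell^{11/2}\sqrt{KXT},\ \frac{\ell^9KX}{\Delta}\Big\}+\ell^5\min\{d,\sqrt K\}\,C\Big),$$

*where the implied constant is universal.*

**Proof sketch.** We first replace $M^*$ by a grid model. Put $N=XHT$. Given a distribution $P$, assign mass $(1+\lfloor(N-X)P(x)\rfloor)/N$ to each $x$, and give any remaining mass to one outcome. The result lies in $\mathcal P$ and dominates $(1-X/N)P$. It is therefore within total variation $1/(HT)$ of $P$.

By coupling, there is a grid model $M^\circ=(P_k^\circ)$ with $\mathrm{TV}((M^\circ)^\pi,(M^*)^\pi)\le1/T$ for all $\pi$. We use the following notation:

- $\mathbb E^\pi$ is expectation under $(M^\circ)^\pi$.
- $c_t^\circ=c_t+1/T$, and $\bar c_b$ is the average of $c_t^\circ$ over batch $b$.
- $\varepsilon_i=\max_{b\in\mathcal B_i}\bar c_b$, with $\varepsilon_1=0$.

For a grid model $M=(P_k)$, the error that plan $\pi$ exposes on $U$ is

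$$G_\lambda(\pi,M,U)=\mathbb E^\pi\min\Big\{\lambda,\sum_{r:\,k_r\in U}h_\lambda(P_{k_r},P^\circ_{k_r})\Big\}.$$

The first two lemmas show that the tests detect this error.

**Lemma 1.** *Fix a plan $\pi$ and a test. Suppose $M^\circ$ agrees on $U$ either with $(Q_k)$, in which case set $\sigma=1$, or with $(P_k)$, in which case set $\sigma=-1$. Let $G$ be the expectation under $\mathbb E^\pi$ of the final value of $A_r$. Then*

$$|f|\le4,\qquad \sigma\,\mathbb E^\pi f\ge G/4,\qquad \mathbb E^\pi f^2\le3G/\lambda .$$

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following holds at every step $i$. First, $\xi_i(M^\circ)\le9\varepsilon_i$. Second, for all grid models $M$, all $j<i$, all $\lambda\in\Lambda$ and all nonempty $U$,*

$$G_\lambda(\pi_j,M,U)\le8\big(\xi_i(M)+9\varepsilon_i\big)+\frac{16B|U|}{\lambda u_j}.\tag{1}$$

Conversely, any difference between transcript laws is exposed at some scale. The next bound has no factor $H$.

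**Lemma 3.** *For every grid model $M$ and plan $\pi$,*

$$\mathrm{TV}(M^\pi,(M^\circ)^\pi)\le2^{-\ell}+15\sum_{\lambda\in\Lambda}G_\lambda(\pi,M,[K]).$$

If $P_k\neq P_k^\circ$, define the *label* of item $k$ under $M$ at scale $\lambda$ to be

$$\big(k,\ \lambda,\ \lfloor\log_2h_\lambda(P_k,P_k^\circ)\rfloor\big).$$

Nonzero values of $h_\lambda$ on the grid lie in $[2^{-2\ell},2)$. Hence there are at most $W=3K\ell^2$ labels.

The next lemma assigns each mistake a set of labels, its *signature*. A plan that exposes the mistake also exposes every model sharing part of that signature, in proportion to the overlap.

**Lemma 4.** *Suppose $\mathrm{TV}(M^\pi,(M^\circ)^\pi)\ge g\ge1/T$. Then there are a scale $\lambda\ge g/(30\ell)$ and a set $Z$ of labels of $M$ at that scale, with $1\le|Z|\le d$, such that*

$$G_\lambda(\pi,M',U)\ge\frac{g\,|U|}{60\ell^2|Z|}$$

*for every grid model $M'$ and every set $U$ of items whose labels under $M'$ at scale $\lambda$ lie in $Z$.*

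It follows that sufficiently sampled mistakes have nearly disjoint signatures. Such a family has small total size.

**Lemma 5.** *Let $Z_1,Z_2,\dots$ be subsets of a set of size $W$, with $|Z_i\cap Z_j|\le|Z_j|/L_0$ whenever $j<i$. Suppose that either $L_0\ge2\sqrt W$ or every set has fewer than $L_0$ elements. Then $\sum_j|Z_j|\le3W$.*

A mistake of size $g$ with signature $Z$ needs about $|Z|/g^2$ samples. Its random weight is that large with probability about $g^2/|Z|$, and it then uses up $|Z|$ labels. The expected progress is therefore about $g^2$, whatever the size of $Z$.

Consequently the squared sizes of the mistakes sum to $\widetilde O(KX)$ in expectation. The exceptions are steps whose mistake is $O(L\varepsilon_i+1/T)$, and replay ensures $\mathbb E\sum_i\varepsilon_i\le C+1$. Appendices A–C give the full proof. ∎

**Theorem 2.** *There is a universal $c>0$ such that the following holds for all $K,T\ge2$, all $1\le d\le K$, all $C\ge0$ and every learner, even one that knows $C$.*

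*(a) There are a cascade with abandonment and a set of at most $C$ fake users, with arrival times fixed in advance, for which*

$$\mathrm{Reg}(T)\ge c\min\Big\{T,\ \sqrt{KT}+\frac{\min\{d,\sqrt K\}\,C}{\log T}\Big\}.$$

*(b) If $d\le\sqrt K$ and $C\ge1$, there are a plain cascade and an oblivious adversary with $\sum_tc_t\le C$ for which*

$$\mathrm{Reg}(T)\ge c\min\{T,\ dC/\log T\}.$$

The proof is in Appendix D.

**Discussion.**

(i) **Uncorrupted setting.** For bounded $X$, RePO matches the $\sqrt{KT}$ rate of cascades [20] up to logarithms, and does so for every browsing rule and reward. The term $K/\Delta$ is necessary already for $d=1$. Algorithms designed for the plain cascade have sharper bounds in terms of item gaps, and fewer logarithms.

(ii) **Corrupted setting.** Theorems 1 and 2(a) determine the minimax regret up to logarithms. This applies both to the cascade with abandonment and to the whole family with bounded $X\ge3$. Corruption up to $\sqrt T$ does not change the rate. The cost of a fake user grows with the list length until $d=\sqrt K$ and then stays constant.

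Accepting a larger polynomial in $K$ in front of $\sqrt T$ cannot reduce this cost by more than logarithms. To see this, apply Theorem 2(a) with $C=T/\sqrt K$ and $T$ a large power of $K$.

For the plain cascade, part (b) uses small list-dependent perturbations of every round. It does not exclude an $O(C)$ term in that model when the adversary can only send $C$ fake users.

Theorem 1 also applies outside ranking. Consider an episodic MDP with $S$ states, $A$ actions and known rewards totalling at most 1. The theorem gives $\widetilde O(S\sqrt{AT}+\sqrt{SA}\,C)$, with only logarithmic dependence on $H$. The bound of [22] has corruption term $\mathrm{poly}(H)\,SA\,C$, though its leading term depends better on $S$.

## 5 Conclusion

In independent-item click models, the worst-case price of a fake user is $\min\{d,\sqrt K\}$ up to logarithms. A learner can pay this price without knowing the amount of fraud and without losing the clean minimax rate. It remains open whether the $\sqrt K$ regime can be reached in polynomial time, and what the price is when examination is hidden.

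## References

1. G. Aggarwal, J. Feldman, S. Muthukrishnan, M. Pál. Sponsored search auctions with Markovian users. WINE, 2008.
2. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
3. J. Bentley, J. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.
4. I. Bogunovic, A. Losalka, A. Krause, J. Scarlett. Stochastic linear bandits robust to adversarial attacks. AISTATS, 2021.
5. D. Burkholder, R. Gundy. Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Math.*, 1970.
6. J. Cao, W. Sun. Dynamic learning of sequential choice bandit problem under marketing fatigue. AAAI, 2019.
7. Y. Chen, C.-W. Lee, H. Luo, C.-Y. Wei. A new algorithm for non-stationary contextual bandits. COLT, 2019.
8. R. Combes, S. Magureanu, A. Proutiere, C. Laroche. Learning to rank: Regret lower bounds and efficient algorithms. SIGMETRICS, 2015.
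9. S. Jukna. *Extremal Combinatorics*, 2nd ed., Chapter 2. Springer, 2011.
10. F. Ghaffari, S. Sitaraman, X. Liu, X. Wang, M. Hajiesmaili. Online learning to rank under corruption: A robust cascading bandits approach. arXiv:2511.03074, 2025.
11. N. Golrezaei, V. Manshadi, J. Schneider, S. Sekar. Learning product rankings robust to fake users. EC, 2021.
12. A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.
13. P. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.
14. B. Kveton, C. Szepesvári, Z. Wen, A. Ashkan. Cascading bandits: Learning to rank in the cascade model. ICML, 2015.
15. T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
16. H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. NeurIPS, 2024.
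17. M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Inform. Process. Lett.*, 1993.
18. T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.
19. P. R. Kumar, A. Becker. A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automat. Control*, 1982.
20. D. Vial, S. Sanghavi, S. Shakkottai, R. Srikant. Minimax regret for cascading bandits. NeurIPS, 2022.
21. Q. Wang, W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. NeurIPS, 2017.
22. C.-Y. Wei, C. Dann, J. Zimmert. A model selection approach for corruption robust reinforcement learning. ALT, 2022.
23. J. Xie, C. Chen, Z. Wang, S. Li. Cascading bandits robust to adversarial corruptions. arXiv:2502.08077, 2025.
24. H. Xu, J. Li. Simple combinatorial algorithms for combinatorial bandits: Corruptions and approximations. UAI, 2021.
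25. C. Ye, J. He, Q. Gu, T. Zhang. Towards robust model-based reinforcement learning against adversarial corruption. arXiv:2402.08991, 2024.
26. J. Zimmert, Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The weights $(A_r-A_{r-1})/h_{k_r}$ lie in $[0,1]$ and are determined before $x_r$ is drawn. Since $|\phi_k|\le1$, each increment of $S_r$ has absolute value at most 2. Hence $|f|\le4$.

Both $P_k(x)$ and $Q_k(x)$ are at most $\big(\lambda Q_k(x)+|Q_k(x)-P_k(x)|\big)/\lambda$. So the second moment of $\phi_k$ is at most $h_k/\lambda$ under either distribution.

It follows that $D_r=S_r-\sigma A_r/2$ is a martingale. Its $r$-th increment has conditional variance at most $(A_r-A_{r-1})/\lambda$. If $\rho$ is the time at which the test stops, then $\mathbb E^\pi D_\rho^2\le G/\lambda$.

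If $|S_\rho|\ge2$, then $|D_\rho|\ge7/4$. This event therefore has probability at most $G/(3\lambda)$. Outside it, $A_\rho$ equals the final value of $A_r$, and on it the two differ by at most $\lambda$. Thus $\mathbb E^\pi A_\rho\ge G/2$, and optional stopping gives

$$\sigma\,\mathbb E^\pi f=\tfrac12\mathbb E^\pi A_\rho\ge G/4 .$$

Finally,

$$\mathbb E^\pi f^2\le2\mathbb E^\pi D_\rho^2+\tfrac12\mathbb E^\pi A_\rho^2\le 2G/\lambda+\lambda G/2\le3G/\lambda.\qquad∎$$

**Proof of Lemma 2.** Fix a batch $b$, a step $j\in I_b$, and a test and sign as in Lemma 1. Condition on the history at the start of the batch. This determines $\pi_j$, $u_j$, $n_b$ and whether the batch will be completed. Only completed batches matter below.

Let $p=u_j/n_b$, and let $G$ be as in Lemma 1 for the plan $\pi_j$. Set $Y_t=\sigma f$ if round $t$ replays step $j$, and $Y_t=0$ otherwise. Write $\mathbb E_t$ for expectation given the past and $O_t$. Since $|f|\le4$, Lemma 1 gives

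$$\mathbb E_tY_t\ge p(G/4-8c_t^\circ),\qquad \mathbb E_tY_t^2\le p(3G/\lambda+16c_t^\circ).$$

Take $\eta=\lambda/24$. Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, we obtain

$$\mathbb E_te^{-\eta Y_t}\le\exp\big(-\eta p\,(G/8-9c^\circ_t)\big).$$

Apply Markov's inequality to the resulting supermartingale. With probability at least $1-e^{-6X\ell|U|}$,

$$\sigma\widehat f_{b,j}\ \ge\ \frac G8-9\bar c_b-\frac{B|U|}{\lambda u_j}.\tag{2}$$

There are at most $T^2$ pairs $(b,j)$ and two signs. The number of tests with $|U|=s$ is at most $\ell(K|\mathcal P|^2)^s\le\ell\,2^{(2X+1)\ell s}$. The total failure probability is therefore at most

$$2T^2\ell\sum_{s\ge1}2^{(2X+1)\ell s}e^{-6X\ell s}\le2T^2\ell\sum_{s\ge1}2^{-12\ell s}\le1/T .$$

Let $\mathcal E$ be the event that (2) always holds.

Applying (2) with $\sigma=-1$ to the tests accusing $M^\circ$ gives $\xi_i(M^\circ)\le9\varepsilon_i$.

For (1), take the active batch $b$ with $j\in I_b$. Use the test on $U$ at scale $\lambda$ that accuses $M$ and has $Q_k=P_k^\circ$. For this test, $G=G_\lambda(\pi_j,M,U)$. The definition of suspicion gives $\widehat f_{b,j}\le\xi_i(M)+B|U|/(\lambda u_j)$. Combining this with (2) for $\sigma=1$ proves (1). ∎

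## Appendix B. Proofs of Lemmas 3, 4 and 5

**Proof of Lemma 3.** We work under $(M^\circ)^\pi$. Define

$$\zeta_r=\frac{P_{k_r}(x_r)}{P^\circ_{k_r}(x_r)}-1,\qquad Y_r=\prod_{s\le r}(1+\zeta_s)-1,\qquad Y^*=\max_r|Y_r| .$$

Then $Y_r$ is a martingale, and the total variation distance equals the expected negative part of its final value. Every $z\in[0,1]$ satisfies $z\le2^{-\ell}+\sum_{\lambda\in\Lambda}\lambda\mathbf 1\{z>\lambda\}$. Therefore

$$\mathrm{TV}(M^\pi,(M^\circ)^\pi)\le\mathbb E^\pi\min\{1,Y^*\}\le2^{-\ell}+\sum_{\lambda\in\Lambda}\lambda\Pr(Y^*>\lambda).$$

Fix $\lambda$, and write $G=G_\lambda(\pi,M,[K])$ and $h_k=h_\lambda(P_k,P_k^\circ)$. It suffices to show that $\lambda\Pr(Y^*>\lambda)\le15G$.

Let $\psi(y)=y^2/(\lambda+|y|)$. The conditional mean of $\psi(\zeta_r)$ is $h_{k_r}$. Since $|\psi'|\le1$ and $0\le\psi''\le2/\lambda$,

$$\psi(y+z)-\psi(y)-\psi'(y)z\le\min\{z^2/\lambda,\ 2|z|\}\le3\psi(z).\tag{3}$$

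Let $\rho$ be the first $r\ge0$ at which one of the following happens:

- $|Y_r|>\lambda$;
- the transcript ends;
- $\sum_{s\le r+1}h_{k_s}>\lambda$.

This is a stopping time, because $k_{r+1}$ is determined by the first $r$ outcomes.

For $1\le r\le\rho$, the increment of $Y$ is $(1+Y_{r-1})\zeta_r$, with $0\le1+Y_{r-1}\le3/2$. Its image under $\psi$ is at most $\frac94\psi(\zeta_r)$. Summing (3) and taking expectations gives

$$\mathbb E^\pi\psi(Y_\rho)\le\frac{27}4\,\mathbb E^\pi\sum_{r\le\rho}h_{k_r}\le\frac{27}4G .$$

Suppose $Y^*>\lambda$. Then either the sum of $h_{k_r}$ over the whole transcript exceeds $\lambda$, or $|Y_\rho|>\lambda$. The first event has probability at most $G/\lambda$. The second forces $\psi(Y_\rho)\ge\lambda/2$, so it has probability at most $27G/(2\lambda)$. The two bounds sum to less than $15G/\lambda$. ∎

**Proof of Lemma 4.** Since $2^{-\ell}\le g/2$, Lemma 3 gives a scale $\lambda$ with $G_\lambda(\pi,M,[K])\ge g/(30\ell)$. In particular, $\lambda\ge g/(30\ell)$.

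Let $\hat h_k$ be $h_\lambda(P_k,P_k^\circ)$ rounded down to a power of two, with zero left unchanged. Let $N_k$ be the number of probes of item $k$, and put $\Sigma=\sum_kN_k\hat h_k$. With the convention $0/0=0$, define

$$a_k=\mathbb E^\pi\Big[\min\{\lambda,\Sigma\}\,\frac{N_k\hat h_k}{\Sigma}\Big].$$

Then $\sum_ka_k\ge g/(60\ell)$, and at most $d$ of the $a_k$ are nonzero.

Since $\sum_{m\le d}1/m\le\ell$, there is an $m\le d$ for which the $m$-th largest $a_k$ is at least $g/(60\ell^2m)$. Let $Z$ consist of the labels of the $m$ items with the largest $a_k$.

If $M'=(P'_k)$ and $U$ are as in the statement, then $h_\lambda(P_k',P_k^\circ)\ge\hat h_k$ for all $k\in U$. Also, $\min\{\lambda,\Sigma'\}\ge\min\{\lambda,\Sigma\}\,\Sigma'/\Sigma$ whenever $0\le\Sigma'\le\Sigma$. Hence

$$G_\lambda(\pi,M',U)\ge\mathbb E^\pi\min\Big\{\lambda,\sum_{k\in U}N_k\hat h_k\Big\}\ge\sum_{k\in U}a_k\ge\frac{g|U|}{60\ell^2m}.\qquad∎$$

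**Proof of Lemma 5.** A set with fewer than $L_0$ elements is disjoint from all later sets. These small sets therefore have total size at most $W$.

It remains to treat the large sets, and we may assume $L_0\ge2\sqrt W$. Take any $q\le\lfloor L_0/2\rfloor+1$ of them. From each, delete the elements that lie in a later one of these $q$ sets. Each set loses at most a fraction $(q-1)/L_0\le1/2$ of its elements, and the remainders are disjoint. So the $q$ sets have total size at most $2W$.

If $q=\lfloor L_0/2\rfloor+1$, their total size would exceed $L_0^2/2\ge2W$. Thus there are fewer large sets than this, and the bound $2W$ applies to all of them together. ∎

## Appendix C. Proof of Theorem 1

All sums over $i$ range over the steps that are started. There are at most $T$ of them.

**From rounds to steps.** Given the history at its start, batch $b$ has expected regret at most $\sum_{j\in I_b}u_j\operatorname{gap}(\pi_j)$. Each step belongs to at most $\ell$ batches. Moreover, $u_i$ is independent of $\pi_i$ and of the event that step $i$ starts, and $\mathbb Eu_i\le1+\ln(B'KT^2)=O(\ell)$. Therefore

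$$\mathrm{Reg}(T)\le O(\ell^2)\ \mathbb E\sum_i\operatorname{gap}(\pi_i).\tag{4}$$

A completed batch $b$ is active for at most $|I_b|\le n_b$ steps, so

$$\mathbb E\sum_i\varepsilon_i\le\mathbb E\sum_{b\text{ completed}}n_b\bar c_b\le C+1.\tag{5}$$

**Optimism.** Let $g_i=V_{M_i}(\pi_i)-V_{M^\circ}(\pi_i)$, and let $\gamma_i\ge0$ be the gap of $\pi_i$ under $M^\circ$. Then $\operatorname{gap}(\pi_i)\le\gamma_i+2/T$.

Compare $(M_i,\pi_i)$ with the pair formed by $M^\circ$ and its best plan. On $\mathcal E$, this gives

$$g_i\ge\gamma_i+L\xi_i(M_i)-9L\varepsilon_i .\tag{6}$$

Call step $i$ *informative* if $g_i\ge\max\{18L\varepsilon_i,\,1/T\}$. This property is determined before $u_i$ is drawn. On $\mathcal E$, inequality (6) implies, for every step,

$$\operatorname{gap}(\pi_i)\le g_i\mathbf 1\{i\text{ informative}\}+27L\varepsilon_i+3/T.\tag{7}$$

For informative steps it also implies

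$$\xi_i(M_i)+9\varepsilon_i\le2g_i/L.\tag{8}$$

**Nearly disjoint signatures.** Rewards lie in $[0,1]$, so $\mathrm{TV}(M_i^{\pi_i},(M^\circ)^{\pi_i})\ge g_i$. For each informative step, apply Lemma 4 with $g=g_i$ to obtain $\lambda_i$ and $Z_i$. These too are determined before $u_i$ is drawn.

Call an informative step *long* if $u_i\ge B'|Z_i|/g_i^2$. For a long step $j$, the bound $\lambda_j\ge g_j/(30\ell)$ gives

$$\frac{16B}{\lambda_ju_j}\le\frac{g_j}{120\ell^2|Z_j|}.$$

Suppose $\mathcal E$ holds. Let $j<i$ be long steps with $g_i\le2g_j$ and $Z_i\cap Z_j\ne\emptyset$. Let $U$ be the set of items whose labels lie in this intersection. Lemma 4 with $M'=M_i$, followed by (1) and (8), gives

$$\frac{g_j|U|}{60\ell^2|Z_j|}\le G_{\lambda_j}(\pi_j,M_i,U)\le\frac{32g_j}{L}+\frac{g_j|U|}{120\ell^2|Z_j|}.\tag{9}$$

Hence $|Z_i\cap Z_j|=|U|\le|Z_j|/L_0$.

Split the long steps into at most $\ell$ classes according to the dyadic interval containing $g_i\in[1/T,1]$. By the choice of $L_0$, Lemma 5 applies to each class. So on $\mathcal E$,

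$$\sum_{i\text{ long}}|Z_i|\le3W\ell=9K\ell^3 .$$

This sum never exceeds $KT$, and $\mathcal E$ fails with probability at most $1/T$. Its expectation is therefore at most $10K\ell^3$.

**Averaging over the weights.** For an informative step, the threshold $B'|Z_i|/g_i^2$ lies in $[1,B'KT^2]$. Given the past, the step is therefore long with probability at least $g_i^2/(2B'|Z_i|)$. It follows that

$$\mathbb E\sum_{i\text{ informative}}g_i^2\le2B'\,\mathbb E\sum_{i\text{ long}}|Z_i|=O(KX\ell^7).\tag{10}$$

**Conclusion.** The complement of $\mathcal E$ contributes at most 1 to $\mathbb E\sum_i\operatorname{gap}(\pi_i)$. By (5), (7), (10) and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_i\operatorname{gap}(\pi_i)=O\big(\sqrt{KX\ell^7T}+L(C+1)\big).$$

For the gap-dependent bound, suppose a number $z\in\{0\}\cup[\Delta,1]$ satisfies $z\le a+b$ with $a,b\ge0$. Then $z\le2a$ or $z\le2b$, so $z\le4a^2/\Delta+2b$. Applying this to (7) gives

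$$\mathbb E\sum_i\operatorname{gap}(\pi_i)=O\big(KX\ell^7/\Delta+L(C+1)\big).$$

Finally, $L=O(\ell^3\min\{d,\sqrt K\})$, so in both bounds the additive $L$ is absorbed by the first term. Substituting into (4) proves the theorem. ∎

**Running time for short lists.** Suppose $d\le\sqrt K$, so that $L_0=2d$. Applying (9) to a single shared label gives $1\le|Z_j|/(2d)$, which is impossible. The signatures within a class are therefore disjoint. So the theorem remains true if suspicion is computed using only tests with $|U|=1$.

In that version, $\xi_i(M)$ is a maximum of one-item scores. For the plain cascade we have $|\mathcal P|\le2dT$, so all these scores can be tabulated in time polynomial in $K$ and $T$.

To solve line 1 of Algorithm 1, try each tabulated score as a threshold. Give every item the largest *buy* probability whose score is within the threshold, discarding the threshold if some item has none. Then list the best $d$ items. The best of these candidates is an exact maximizer.

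## Appendix D. Proof of Theorem 2

Let $n=\min\{d,\lfloor\sqrt K\rfloor\}$, so that $n=d$ in part (b). Let $m=\Theta(\log T)$ be the least integer with $T(2/3)^m\le1/2000$.

**Two elementary bounds.** In a cascade with abandonment whose items are never skipped, only the first position is probed. This is a $K$-armed Bernoulli bandit, whose minimax regret is $\Omega(\min\{T,\sqrt{KT}\})$ [2]. That settles (a) when $C<1$. For both parts, it remains to prove a bound of $\Omega(\min\{T,nC/m\})$ when $C\ge1$.

Choose one item uniformly at random and let it always be bought. In (a), all other items cause the user to leave, and fake users leave at once. In (b), all other items are skipped, and fake users skip everything.

Make the first $\min\{\lfloor C\rfloor,T\}$ users fake. The lists in those rounds are independent of the chosen item, so each has expected gap at least $1/2$. The regret is thus at least $\min\{C,T\}/4$. This suffices if $n<140m$, so we now assume $n\ge140m$.

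**The instances.** Set

$$\delta=\min\Big\{1,\frac{nC}{2000\,mT}\Big\},\qquad\varepsilon=\frac{m\delta}n\le\min\Big\{\frac1{140},\frac C{2000\,T}\Big\}.$$

Mark each item independently with probability $1/n$, and let $R$ be the set of marked items. The model $M_R$ is given below, with all remaining probability on *skip*.

| | Unmarked item | Marked item |
|---|---|---|
| (a) | buy $\frac1{2n}$, leave $\frac1{2n}$ | buy $\frac1{2n}$, leave $\frac{1-\delta}{2n}$ |
| (b) | buy $\frac1n$ | buy $\frac{1+\delta}n$ |

Let $M_0$ be the model with no marks. Under $M_0$, all lists have the same value $v_0$.

**Knowing $R$ gains $\Omega(\delta)$.** Fix $n$ disjoint groups of $n$ items. Each group contains a marked item with probability $\theta\ge1-1/e$, independently of the others. At each position $s\le n$, place an item of group $s$, marked if possible. Fill any remaining positions arbitrarily.

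In (a), marks can only increase the probability of reaching a position. The expected gain over $v_0$ is therefore at least the gain from the first $n$ positions:

$$\frac1{2n}\sum_{s=0}^{n-1}\Big[\Big(1-\frac1n+\frac{\theta\delta}{2n}\Big)^s-\Big(1-\frac1n\Big)^s\Big]\ge\frac{\theta\delta}{4en^2}\binom n2\ge\frac\delta{70}.$$

In (b), the expected gain is

$$\Big(1-\frac1n\Big)^n-\Big(1-\frac{1+\theta\delta}n\Big)^n\ge\theta\delta\Big(1-\frac2n\Big)^{n}\ge\frac\delta{70}.$$

**Not knowing $R$ gains little.** By coupling, $|V_{M_R}(\pi)-v_0|$ is at most $\delta/n$ times the expected number of items of $R$ probed under $M_0^\pi$. Under $M_0$, the expected number of probes is at most $n$.

This has two consequences. First, every gap under every $M_R$ is at most $2\delta$. Second, a list chosen independently of $R$ has expected gap at least $\delta/70-\delta/n\ge\delta/140$.

**Hiding the marks.** Call a transcript *typical* if it probes at most $m$ marked items. In each part, we construct a corrupted law that gives every typical transcript exactly its probability under $M_0$.

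For (b), let $O^\pi$ follow $M_R$, except that the first $m$ marked items probed respond as if unmarked. It agrees with $M_0^\pi$ on typical transcripts. By coupling, $c_t\le m\delta/n=\varepsilon$, so using this law in every round respects the budget.

For (a), let $\widetilde M^\pi$ follow $M_R$ for the first $m$ marked items probed and treat all later items as unmarked. Relative to $M_0$, only skipping a marked item increases the likelihood. Hence every transcript $\tau$ satisfies

$$\widetilde M^\pi(\tau)\le\Big(1+\frac{\delta}{2(n-1)}\Big)^mM_0^\pi(\tau)\le e^\varepsilon M_0^\pi(\tau)\le\frac{M_0^\pi(\tau)}{1-\varepsilon}.$$

Consequently

$$F^\pi=\frac{M_0^\pi-(1-\varepsilon)\widetilde M^\pi}{\varepsilon}$$

is a probability distribution.

Make each user fake independently with probability $\varepsilon$, and let fake users respond according to $F^\pi$. The observed law is $(1-\varepsilon)M_R^\pi+\varepsilon F^\pi$. On typical transcripts $\widetilde M^\pi=M_R^\pi$, so there the observed law equals $M_0^\pi$.

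To respect the budget, keep only the first $\lfloor C\rfloor$ fake users. By Markov's inequality, this changes the process with probability at most $\varepsilon T/C\le1/2000$.

**Comparison with the unmarked process.** Consider the process in which $R$ is drawn as above but all feedback comes from $M_0$. Its lists are independent of $R$. So their gaps under $M_R$ sum to at least $T\delta/140$ in expectation.

Fix a round of this process and its list. Each probed item is marked with probability $1/n$ and, independently, ends the session with probability $1/n$. From any position, the probability of probing another marked item is at most

$$\sum_{s\ge0}\Big(1-\frac1n\Big)^{2s}\frac1n=\frac1{2-1/n}\le\frac23 .$$

Thus the probability that some transcript in the $T$ rounds is atypical is at most $T(2/3)^m\le1/2000$.

Before truncating the number of fake users, the corrupted process and this process give equal probability to every pair of a set $R$ and a history whose transcripts are all typical. After truncation, their joint laws are therefore within total variation $1/1000$.

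The sum of the gaps always lies in $[0,2\delta T]$. So the expected regret in the corrupted process is at least

$$\frac{T\delta}{140}-\frac{2T\delta}{1000}\ \ge\ \frac{T\delta}{200}=\frac1{200}\min\Big\{T,\frac{nC}{2000\,m}\Big\}.$$

By averaging, some fixed $R$, and in (a) some fixed set of fake rounds, attains this bound. ∎
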